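# The number of particles needed for sequential sampling of decomposable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsson, Pavlenko and Rios proposed sampling decomposable graphs by sequential Monte Carlo, adding one vertex at a time. We determine how many particles this takes, with the best possible proposal, for the Bernoulli prior with edge probability $p\le 1/2$ on $n$ vertices. We consider samplers that resample at every step, use the same prior on $m$ vertices as their $m$th target, and must estimate each normalising constant within a factor of two.

Polynomially many particles suffice if $np\to c<1$, and exponentially many are needed if $np\to c>1$. If $np\to\infty$ and $p=o(n^{-1/3}\log n)$, the logarithm of the required number is asymptotic to $\frac14 n_*\log(n_*p)$, where $n_*=\min\{n,2p^{-2}\log^2(1/p)\}$. For larger $p$ it has order $np$. In particular, no proposal makes the method subexponential for the uniform distribution. The upper bounds are attained by an expander that acts directly on graphs and has closed-form transition probabilities. For $np\to c$, we also give explicit look-ahead targets with which $n^4$ particles suffice for the final normalising constant.

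## 1 Introduction

Bayesian structure learning in graphical models requires computation with distributions on decomposable graphs. The usual tools are Markov chains that make small changes to a graph or to its junction tree [11, 12]. Olsson, Pavlenko and Rios [17] introduced an alternative based on sequential Monte Carlo (SMC). Their *junction-tree expander* adds a vertex, their *junction-tree collapser* removes one, and resampling controls the importance weights. They used the sampler to estimate the number of decomposable graphs of each order, and made it the basis of a particle Gibbs sampler [18].

The estimates are unbiased, but the value of the approach depends on how many particles make them accurate. If that number is large, one wants to know whether a better expander would reduce it. We answer both questions for the Bernoulli prior, that is, the binomial random graph $\mathbb G(n,p)$ conditioned to be decomposable. This family contains the uniform distribution, $p=1/2$, and the sparse prior $p=2/(n-1)$ of Jones et al. [14].

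Let $N^*$ be the least number of particles, over all expanders and collapsers, for which the estimate at each order $m\le n$ is accurate. Resampling takes place at every step, and the $m$th target is the prior on $m$ vertices with the same $p$. Our main result, Theorem 2, gives the following values.

| Edge probability | $\log N^*$ |
|---|---|
| $c/n$, $c<1$ | $O(\log n)$ |
| $c/n$, $c>1$ | $\Theta(n)$ |
| $n^{-a}$, $1/2\le a<1$ | $\sim\frac{1-a}{4}\,n\log n$ |
| $n^{-a}$, $1/3\le a<1/2$ | $\sim\frac{a^3}{2}\,n^{2a}\log^3 n$ |
| $n^{-a}$, $0<a<1/3$ | $\Theta(n^{1-a})$ |
| fixed, at most $1/2$ | $\Theta(n)$ |

The cause is that part of a typical graph is not a typical smaller graph. For $1/n\ll p\ll n^{-1/2}$ the graph is nearly a tree. Half of its vertices then induce a forest with many components, whereas the target of half the order favours trees. For larger $p$ the graph has one large clique. The number of its vertices in the first half fluctuates much more than the intermediate target allows. In both cases, resampling discards the ancestors of the graphs that matter later. The two regimes are separated by a discontinuous transition of the prior at $p\sim\log n/\sqrt{2n}$.

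There are also two constructive results. The discussion in [17] raises the problem of designing an expander on graphs themselves, with full support and tractable transition probabilities. We give one, and it attains every entry of the table. For $p\sim c/n$, we show that changing the intermediate targets makes the cost polynomial.

Several earlier results are close to our arguments. Bender, Richmond and Wormald [5] proved that almost all decomposable graphs are split, and Theorem 1 extends this to varying $p$. Morris, Samotij and Saxton [16] found transitions, at different densities, in the larger class of graphs with no induced four-cycle. The transition of random forests is studied in [15, 4]. Decomposable graphs can be counted in polynomial time [13], so our lower bound for the uniform distribution concerns the method and not the problem. Our two general SMC lemmas follow the likelihood-ratio viewpoint of Chatterjee and Diaconis [7], and the second uses conditional SMC calculations of the kind developed in [1, 2].

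Section 2 fixes notation and Section 3 presents the expander. Section 4 describes the prior, and Section 5 contains the results on SMC. Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Graph theory

A graph is *decomposable* if it has no induced cycle of length at least four. Let $\mathsf G_m$ be the set of such graphs on $[m]=\{1,\dots,m\}$. We write $e(G)$ for the number of edges, $\omega(G)$ for the size of a maximum clique, and $G[i]$ for the subgraph induced by $[i]$. A vertex is *simplicial* if its neighbours form a complete set. The *excess* of a graph is the number of edges outside a spanning forest.

Let $C$ be a complete set of a decomposable graph $G$. The vertices can be ordered, beginning with $C$, so that the set $\mathrm{pa}(v)$ of earlier neighbours of each vertex is complete [6]. Call $v\notin C$ a *root* if $\mathrm{pa}(v)\subseteq C$. Otherwise its *parent* is the last vertex $u$ of $\mathrm{pa}(v)$, and
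$$\mathrm{pa}(v)\setminus\{u\}\subseteq \mathrm{pa}(u).\tag{2.1}$$
The parent relation defines the *elimination forest*. Its trees span the components of $G-C$. Together with $C$ and the sets $\mathrm{pa}(v)$, it determines $G$.

### 2.2 Notational convention

Throughout, $0<p\le1/2$, and $p$ may depend on the number of vertices. Put $\lambda=p/(1-p)$. The *weight* of a graph is $\lambda^{e(G)}$, and the Bernoulli prior is
$$\pi_m(G)=\lambda^{e(G)}/Z_m,\qquad Z_m=\sum_{G\in\mathsf G_m}\lambda^{e(G)}.$$
We use the abbreviations
$$b=1+\lambda,\quad \beta=\log b,\quad \ell=\log(1/p),\quad \zeta=\ell+\beta,\quad \theta=\beta/\zeta,$$
$$\kappa=\lfloor \ell/\beta\rfloor,\qquad B=\ell^3/p^2,\qquad \tau_m=mp^2/\ell^2 .$$
Note that $p\le\beta\le\lambda\le2p$, that $\ell\le\zeta\le2\ell$, and that $\theta\le1/2$. An event holds *whp* if its probability tends to one.

## 3 Expanding decomposable graphs

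A vertex set $U$ of $H$ is *convex* if it contains every induced path between two of its vertices. Write $\mathrm{ex}(U)$ for the set of simplicial vertices of the subgraph induced by $U$.

**Hull expander.** Let $H\in\mathsf G_m$.

*Step 1.* Mark each vertex independently with probability $p$.

*Step 2.* In a copy of $H$, delete unmarked simplicial vertices one at a time until there are none. Let $U$ be the set of surviving vertices.

*Step 3.* Return the graph $H_U$ obtained from $H$ by joining the new vertex $m+1$ to $U$.

**Proposition 1.** *The graph $H_U$ is decomposable if and only if $U$ is convex. The hull expander returns each such graph with probability*
$$\mathbf K_m(H,H_U)=p^{|\mathrm{ex}(U)|}(1-p)^{m-|U|}\ \ge\ \lambda^{|U|}b^{-m}.\tag{3.1}$$

The convexity theory behind this is due to Farber and Jamison [10]. Probabilities of the form (3.1) on general convex geometries were studied by Ardila and Maneva [3].

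**Example 1.** Let $H$ be the path $1,2,3,4$. The set $U=\{1,2,3\}$ survives exactly when $1$ and $3$ are marked and $4$ is not. This has probability $p^2(1-p)$.

## 4 Counting decomposable graphs with weighted edges

We first describe the prior when the expected degree in $\mathbb G(m,p)$ is unbounded.

**Theorem 1.** *Suppose that $mp\to\infty$ and $\tau_m\to\tau\in[0,\infty]$, and let $G\sim\pi_m$.*

*(i) If $\tau<\infty$, then $\log Z_m=(\max\{\tau,\tau^2/2\}+o(1))B$, and whp $G$ is of one of two types.*

- *Tree-like: $e(G)=(1+o(1))m$, the maximum degree is $o(m)$, and $\omega(G)=o(\kappa)$.*
- *Condensed: $\omega(G)=(1+o(1))\theta m$, and deleting any maximum clique leaves $m-o(m)$ components.*

*It is whp tree-like if $\tau<2$, and whp condensed if $\tau>2$.*

*(ii) If $\tau=\infty$, then whp $G$ has a unique maximum clique and the other vertices are pairwise nonadjacent. Moreover, $\log Z_m\le\zeta\theta^2m^2/2+O(mp)$, and*
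$$\pi_m(\omega=k)\le e^{-\zeta(k-\theta m)^2/4}\tag{4.1}$$
*for large $m$ whenever $|k-\theta m|$ exceeds an absolute constant.*

If $p=c\log m/\sqrt m$, then $\tau=4c^2$. The clique number therefore jumps from $o(\sqrt m)$ to about $\sqrt{2m}$ as $c$ crosses $1/\sqrt2$. The gap between the two types also obstructs Markov chains.

**Corollary 1.** *Let $p=c\log m/\sqrt m$ with fixed $c>1/2$. Any Markov chain with stationary law $\pi_m$, each of whose steps changes only edges at a single vertex, has mixing time $\exp(\Omega(m\log m))$.*

For bounded expected degree we use the following description.

**Proposition 2.** *Suppose that $np\to c\in(0,\infty)$, and let $G\sim\pi_n$. The excess of $G$ is bounded in probability, and whp the maximum degree is at most $3\log n$. If $c>1$, then whp $e(G)\le(1-\frac1{2c}+o(1))n$.*

## 5 Applications to sequential Monte Carlo sampling

### 5.1 The number of particles

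A *sequential sampler* consists of the following objects.

- Finite sets $\mathsf X_m$, with $\mathsf X_1$ a singleton, and maps $g:\mathsf X_m\to\mathsf G_m$.
- Positive unnormalised targets $\gamma_m$ on $\mathsf X_m$.
- Collapsers $\mathbf R_m$, which are Markov kernels from $\mathsf X_{m+1}$ to $\mathsf X_m$ such that $\mathbf R_m(x',x)>0$ implies $g(x)=g(x')[m]$.
- Expanders $\mathbf K_m$, which are Markov kernels from $\mathsf X_m$ to $\mathsf X_{m+1}$ such that $\mathbf R_m(x',x)>0$ implies $\mathbf K_m(x,x')>0$.

The algorithm starts with $N$ particles in $\mathsf X_1$, each with importance weight $\gamma_1$. At every step, each new particle independently selects an ancestor $x$ in proportion to the current importance weights. It draws $x'\sim\mathbf K_m(x,\cdot)$ and receives the importance weight
$$\frac{\gamma_{m+1}(x')\,\mathbf R_m(x',x)}{\gamma_m(x)\,\mathbf K_m(x,x')}.$$
The product $\widehat Z_m$ of the average importance weights up to time $m$ is an unbiased estimate of $\gamma_m(\mathsf X_m)$. If all weights vanish, the later estimates are zero. We call $\widehat Z_m$ *accurate* if it is within a factor of two of its mean with probability at least $0.9$.

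The targets are *standard* if $\sum_{x:g(x)=G}\gamma_m(x)=\lambda^{e(G)}$ for all $m$ and $G\in\mathsf G_m$. Then $\widehat Z_m$ estimates $Z_m$. The estimator of $|\mathsf G_m|$ in [17] is of this form, with $p=1/2$ and with junction trees as states.

**Definition 1.** Let $N^*(n,p)$ be the least $N$ for which some sequential sampler with standard targets makes $\widehat Z_m$ accurate for each $m\le n$.

The kernels in this definition may depend on $n$ and need not be efficiently computable. Put
$$n_*=\min\{n,\,2\ell^2/p^2\},\qquad \Phi=\tfrac14\,n_*\log(n_*p).$$

**Theorem 2.** *Let $n\to\infty$ and $p=p_n\le1/2$.*

*(i) If $np\to c<1$, then $N^*=O(n^3)$.*

*(ii) If $np\to c\in(1,\infty)$, then $\log N^*=\Theta(n)$.*

*(iii) If $np\to\infty$, then for absolute constants $c_0,C_0>0$,*
$$\max\{(1-o(1))\Phi,\ c_0np\}\ \le\ \log N^*\ \le\ (1+o(1))\Phi+C_0np .$$

*All three upper bounds are attained by the hull expander on $\mathsf X_m=\mathsf G_m$.*

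In case (iii), $\log N^*\sim\Phi$ when $p=o(n^{-1/3}\log n)$. Also, $\log N^*=\Omega(n^{2/3}\log n)$ whenever $\liminf np>1$. For the uniform distribution, the failure goes beyond a factor of two.

**Corollary 2.** *Let $p=1/2$ and $N=e^{o(n)}$. For any sequential samplers with standard targets,*
$$\min\left\{\frac{\widehat Z_{\lfloor n/2\rfloor}}{|\mathsf G_{\lfloor n/2\rfloor}|},\ \frac{\widehat Z_n}{|\mathsf G_n|}\right\}\to0\quad\text{in probability.}$$

### 5.2 Look-ahead targets

It is noted in [17] that the marginals of the final distribution can serve as targets when they are known. For sparse priors there is a computable substitute. For $H\in\mathsf G_i$, let
$$h_i(H)=\sum_X\lambda^{|X|}.$$
Here $X$ ranges over sets of edges on $[n]$, none contained in $[i]$, such that every edge of $X$ is a bridge of $H\cup X$. In particular, $h_n=1$.

**Theorem 3.** *Let $H\in\mathsf G_i$ have components of orders $s_1,\dots,s_q$. Put $r=n-i$ and $f_j(u)=1+(r-u)\lambda s_j$. Then*
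$$h_i(H)=r!\,[u^r]\ e^{(1+n\lambda)u-\lambda u^2/2}\Big(1-\lambda u-u\sum_{j}\frac{(\lambda s_j)^2}{f_j(u)}\Big)\prod_{j}f_j(u),\tag{5.1}$$
*which takes polynomially many arithmetic operations to evaluate.*

*Suppose that $np\to c\in(0,\infty)$. With the hull expander, the targets $\gamma_i(H)=\lambda^{e(H)}h_i(H)$ and $N\ge n^4$ particles, the estimate of $Z_n$ is accurate for all large $n$.*

## 6 Discussion

With standard targets, a better expander cannot remove the cost in Theorem 2, since the hull expander already matches the lower bounds. The intermediate targets can matter much more. For $p=2/(n-1)$, Theorem 3 estimates $Z_n$ in polynomial time using only the component sizes as look-ahead information.

The lower bounds use two assumptions: resampling takes place at a suitable intermediate order, and the estimate at that order is accurate. They do not cover samplers that skip resampling, that insert Markov chain moves, or that must be accurate only at the final order. We make no claim about posteriors given data. The critical case $np\to1$ and the constant in the regime $\Theta(np)$ remain open.

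## Appendix A: Proofs and lemmas

### A.1 The expander

*Proof of Proposition 1.* An induced cycle of length at least four through the new vertex corresponds to an induced path of $H$ with nonadjacent ends in $U$ and interior outside $U$. Such a path exists exactly when $U$ is not convex.

In a decomposable graph, every nonsimplicial vertex lies on an induced path between two simplicial vertices [10]. Hence a convex set $U$ is the convex hull of $\mathrm{ex}(U)$. Also, deleting a vertex of $\mathrm{ex}(U)$ from $U$ preserves convexity. It follows that a set $X$ has hull $U$ exactly when $\mathrm{ex}(U)\subseteq X\subseteq U$.

Let $X$ be the marked set. Step 2 ends at a convex set $U$ with $\mathrm{ex}(U)\subseteq X\subseteq U$, so it returns the hull of $X$. This gives (3.1). ∎

### A.2 Enumeration

Let $W_m(k)$ be the total weight of the graphs in $\mathsf G_m$ with $\omega=k$. The graphs in which a given $k$-set is complete and its complement is independent are decomposable. Their total weight is $\sigma_m(k)=\lambda^{\binom k2}b^{k(m-k)}$, and
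$$\log\sigma_m(k)=\tfrac\zeta2\theta^2m^2-\tfrac\zeta2(k-\theta m)^2+\tfrac k2\log\tfrac1\lambda,\qquad 0\le\log\tfrac1\lambda\le\zeta .\tag{A.1}$$
These graphs and Cayley's formula give
$$Z_m\ge\sigma_m(k),\qquad Z_m\ge(m\lambda)^m/m^2 .\tag{A.2}$$
If $m\lambda\ge1$, the sets of at most $t$ edges on $[m]$ have total weight at most
$$\sum_{s\le t}(\lambda m^2)^s/s!\le(m\lambda)^te^m .\tag{A.3}$$
Since $\log(1/\theta)=O(\zeta)$, we also have
$$\sum_{k\le2\theta m}\binom mk\le\Big(\frac e{2\theta}\Big)^{2\theta m}=e^{O(mp)}.\tag{A.4}$$

Fix a $k$-set $C$. A *decorated tree* is a rooted tree on vertices outside $C$, together with sets $\mathrm{pa}(v)$ of size at most $k-1$. For the root, $\mathrm{pa}(v)\subseteq C$. For every other vertex, $\mathrm{pa}(v)$ contains the parent and satisfies (2.1). The weight of the tree is $\prod_v\lambda^{|\mathrm{pa}(v)|}$. Let $T(x)$ be the exponential generating function of decorated trees, and $T_2(x)$ that of the trees with at least two vertices.

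Consider the decomposable graphs with maximum clique $C$ and $r$ given further vertices. Let $F_k(r)$ be their total weight, omitting the edges inside $C$. Elimination forests give
$$W_m(k)\le\binom mk\lambda^{\binom k2}F_k(m-k),\qquad F_k(r)\le r!\,x^{-r}e^{T(x)}\quad(x>0).\tag{A.5}$$
A vertex that forms a tree by itself contributes at most $b^k$. The $t$ vertices in larger trees can be chosen in at most $r^t/t!$ ways. Summing over $t$ gives
$$F_k(r)\le b^{kr}\exp T_2(rb^{-k}).\tag{A.6}$$

**Lemma 1.** *Let $D\sim\mathrm{Bin}(k-1,p)$, and suppose that $\alpha\ge1$ and $x>0$ satisfy*
$$\mathbb E\exp\big(\alpha\lambda x\,b^{\min\{D+1,k-1\}}\big)\le\alpha.\tag{A.7}$$
*Then $T(x)\le\alpha xb^k$ and $T_2(x)\le(\alpha-1)xb^k$.*

*Proof.* The subtree at a vertex whose set $\mathrm{pa}$ is given and has size $d\le k-1$ has generating function $xe^{V_d}$, where
$$V_d=\lambda x\sum_{j\le\min\{d,k-2\}}\binom dj\lambda^je^{V_{j+1}} .$$
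We have $\binom dj\lambda^j=b^d\,\mathbb P(\mathrm{Bin}(d,p)=j)$, and $\mathrm{Bin}(d,p)$ is stochastically at most $D$. Induction on the permitted height of the tree, using (A.7), gives $V_d\le\alpha\lambda xb^d$.

Now let $D'\sim\mathrm{Bin}(k,p)$, which is stochastically at most $D+1$. Then
$$T(x)=xb^k\,\mathbb E[e^{V_{D'}};D'<k],\qquad T_2(x)=xb^k\,\mathbb E[e^{V_{D'}}-1;D'<k].$$
A further use of (A.7) gives both bounds. ∎

**Lemma 2.** *For all sufficiently small $p$ and all $1\le k\le m$,*
$$W_m(k)\le(20m\lambda)^m e^{1/p}\,\lambda^{k(k-3)/2}e^{k^2}b^{m(k-\kappa)_+}.$$

*Proof.* Take $\alpha=2$ and $x=b^{-(k-\kappa)_+}/(20\lambda)$. The exponent in (A.7) is stochastically at most $b^{Y}/10$, where $Y=1+\mathrm{Bin}(\kappa-1,p)$. Always $b^Y\le1/p$, and $b^Y\le e$ unless $Y>1/\beta$. Markov's inequality for $e^Y$ gives $\mathbb P(Y>1/\beta)\le e^{1+2\ell-1/\beta}$. For small $p$, the expectation in (A.7) is therefore at most
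$$e^{e/10}+e^{1+2\ell-1/\beta+1/(10p)}\le2 .$$
By Lemma 1, $T(x)\le b^{\min\{k,\kappa\}}/(10\lambda)$. This is at most $1/p$ if $k\le1/\beta$, and at most $k^2$ otherwise. Substitute into (A.5), using $\binom mk(m-k)!\le m^m$. ∎

**Lemma 3.** *Suppose that $m\to\infty$ and $\tau_m\to\tau\in[2,\infty]$.*

*(i) If $\tau=\infty$, then (A.7) holds for large $m$ with $\alpha=1+3m^{-2}$ and $x=sb^{-k}$, whenever $|k-\theta m|\le\theta m/100$ and $0<s\le(1+p/4)k\ell/\beta$.*

*(ii) If $\tau<\infty$, $k=(1+o(1))\theta m$ and $\varepsilon\in(0,1)$ is fixed, then $T((1-\varepsilon)mb^{-k})\le m$ for large $m$.*

*Proof.* We have $\beta k\ge0.99\,\tau_m\ell^2/\zeta$ and $\log m=\log\tau_m+2\ell+2\log\ell$. In case (i) this gives $\log m=o(pk)$. In case (ii) we have $p\to0$, $\log(k\ell)\sim\ell$ and $pk\ge(2-o(1))\ell$. In both cases $\log(m/p)=o(pk\ell)$.

In case (ii), put $s=(1-\varepsilon)m$, $x=sb^{-k}$ and $\alpha=1+\varepsilon/2$. In both cases
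$$\alpha ps\le(1-p/5)k\ell .$$
For (i) this follows from $p/\beta\le1-p/2$, and for (ii) from $k\ell\sim pm$. With $J=k-1-D$, the exponent in (A.7) is
$$f=\alpha ps\,b^{-(J-1)_+}\le k\ell\,e^{-p(J+1)/10}.$$

If $f>1$, then $J\le1+\log(k\ell)/\beta$. Such values $j$ of $J$ satisfy $j=o(k)$ in case (i) and $j+1\le0.52k$ in case (ii). In either case $\binom kj=e^{o(k\ell)}$. The contribution of $J=j$ to $\mathbb Ee^f$ is at most
$$\binom kj\exp\Big((j+1)\ell-k\ell\big(1-e^{-p(j+1)/10}\big)\Big).$$
If $p(j+1)\le20$, this is at most $\exp\big((j+1)(\log(k/p)-0.04\,pk\ell)\big)\le m^{-3}$. Otherwise it is at most $e^{-0.3k\ell}\le m^{-3}$.

Since $e^f\le1+2f$ for $0\le f\le1$, we obtain $\mathbb Ee^f\le1+2\mathbb Ef+m^{-2}$. Finally,
$$\mathbb Ef\le\alpha\lambda s(1-p+p^2)^{k-1}\le2k\ell\,e^{-p(1-p)(k-1)}.$$
This is at most $m^{-2}$ in case (i), and is $o(1)$ in case (ii). Thus (A.7) holds in both cases, and Lemma 1 completes (ii). ∎

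*Proof of Theorem 1(i).* Here $p\to0$, $m=o(B)$ and $m\log(m\lambda)=(\tau+o(1))B$. Write $k=y\kappa$. For $y$ bounded away from zero, the product of the last three factors in Lemma 2 is
$$\exp\big(B\,[\varphi(y)+o(1)(1+y^2)]\big),\qquad \varphi(y)=-y^2/2+\tau(y-1)_+ .\tag{A.8}$$
The sum of that product over $k\le\kappa$ is $O(1/\lambda)$.

The maximum of $\varphi$ on $[0,\infty)$ is $\max\{0,\tau^2/2-\tau\}$. It is attained only at $0$ if $\tau<2$, only at $\tau$ if $\tau>2$, and at these two points if $\tau=2$. Equations (A.1) and (A.2) give matching lower bounds on $Z_m$. This proves the formula for $\log Z_m$. It also shows that whp $\omega=o(\kappa)$ or $\omega=(\tau+o(1))\kappa\sim\theta m$, with only the first possible if $\tau<2$ and only the second if $\tau>2$.

For later use, apply Lemma 2 at an order $i\le m$ and bound $b^{i(k-\kappa)_+}$ by $b^{m(k-\kappa)_+}$. The sum over $k$ of the last three factors is $O(1/\lambda)$ if $\tau<2$, and $e^{o(B)}$ if $\tau=2$. Hence
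$$Z_i\le(m\lambda)^{i+o(m)}\quad\text{uniformly in } i\le m,\text{ if }\tau\le2.\tag{A.9}$$

Consider the graphs with $\omega=o(\kappa)$. Fix $\varepsilon>0$, and apply Lemma 2 with $M\lambda$ in place of $\lambda$, where $M>1$ is constant. The corresponding value of $\kappa$ is asymptotic to $\kappa/M$. So those graphs with at least $(1+\varepsilon)m$ edges have weight at most $M^{-\varepsilon m}(m\lambda)^me^{O(m)}$, with an absolute implied constant. By (A.2) this is negligible for large $M$.

Graphs with at most $(1-\varepsilon)m$ edges are negligible by (A.3). Graphs with at most $(1+\varepsilon/2)m$ edges and a vertex of degree at least $\varepsilon m$ have weight at most $mb^m(m\lambda)^{(1-\varepsilon/2)m}e^m$, which is also negligible. This gives the tree-like case.

Now let $k\sim\theta m$ and $r=m-k\sim m$, and fix a $k$-set $C$ and $\delta>0$. Put $x=(1-\varepsilon)mb^{-k}$. By Lemma 3(ii) and the Poisson lower-tail bound, the graphs with maximum clique $C$ and at most $(1-\delta)m$ roots have weight at most
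$$\lambda^{\binom k2}\,r!\,x^{-r}\sum_{j\le(1-\delta)m}\frac{m^j}{j!}\le\sigma_m(k)(1-\varepsilon)^{-m}e^{-\delta^2m/2+o(m)}.$$
Take $\varepsilon$ small in terms of $\delta$. By (A.4) there are $e^{o(m)}$ choices of $C$, so these graphs are negligible by (A.2). This gives the condensed case. ∎

*Proof of Theorem 1(ii).* Write $\Delta=\theta m-k$ and $r=m-k$. Choosing the parents first gives $F_k(r)\le m^mb^{kr}$, so $W_m(k)\le(2m)^m\sigma_m(k)$. Since $m\log(2m)=o(\zeta\theta^2m^2)$, (A.1) and (A.2) give
$$W_m(k)\le Z_me^{-\zeta\Delta^2/3}\qquad\text{for }|\Delta|>\theta m/100.$$

For the remaining $k$, put $S(k)=\binom mk\sigma_m(k)$, and let $S$ be the sum of these terms. We have
$$\log\frac{S(k+1)}{S(k)}=\zeta\Delta-\beta+\log\frac{m-k}{k+1}=\zeta\Delta+O(\zeta).$$
Thus $S(k)\le Se^{-\zeta\Delta^2/3}$ once $|\Delta|$ exceeds an absolute constant.

If $r\le(1+p/4)k\ell/\beta$, then Lemmas 1 and 3(i) with $s=r$, together with (A.6), give $W_m(k)\le(1+o(1))S(k)$.

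Otherwise take $s=k\ell/\beta$. Then $r-s=\Delta/\theta$, so $\Delta\ge pk/8$ and $\log m=o(\Delta)$. By the same lemmas, (A.5) and Stirling's formula,
$$\frac{W_m(k)}{S(k)}\le r!\,s^{-r}e^{s+o(1)}\le3\sqrt m\,e^{(r-s)^2/s}=e^{o(\zeta\Delta^2)}.$$
The last step uses $(r-s)^2/s\le2\zeta\Delta^2/(\beta k)$. Summing over $k$ gives $Z_m\le(1+o(1))S$.

Conversely, consider the pairs $(C,G)$ counted by $S(k)$. Except for a weighted fraction at most $mkp^{k-1}=o(1)$, every vertex outside $C$ has degree at most $k-2$. Then $C$ is the unique maximum clique, so these pairs give distinct graphs. They have total weight $(1-o(1))S$. This proves the structural claim and $Z_m\sim S$, and (4.1) follows from the bounds above. The bound on $\log Z_m$ follows from (A.1) and (A.4). ∎

*Proof of Corollary 1.* Here $1<\tau<\infty$ and $B=\Theta(m\log m)$. By Lemma 2, the set $\{\omega=\kappa\}$ has weight at most $e^{(\tau-1/2+o(1))B}$. The graphs used for (A.2) show that $\{\omega<\kappa\}$ and $\{\omega>\kappa\}$ have weights at least $e^{(\tau-o(1))B}$ and $e^{(\tau^2/2-o(1))B}$. Both exceed the weight of $\{\omega=\kappa\}$ by a factor $e^{\Omega(B)}$.

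A step changes $\omega$ by at most one. Start the chain from $\pi_m$ conditioned on the lighter of the two sides. By stationarity, it visits $\{\omega=\kappa\}$ within $t$ steps with probability at most $te^{-\Omega(B)}$. ∎

*Proof of Proposition 2.* Take $C=\emptyset$, and order each component starting from its least vertex. The elimination forest is then a spanning forest $F$, and its rooting is determined by $F$.

A graph of excess $x$ has $\omega\le\sqrt{2x}+2$. By (2.1), the graphs of excess $x$ with a given $F$ have total weight at most
$$\lambda^{e(F)}\,2^{-x}(1+2\lambda)^{n(\sqrt{2x}+2)}.\tag{A.10}$$
The factor following $\lambda^{e(F)}$ is summable in $x$, uniformly in $n$. Forests have total weight at most $Z_n$, so the excess is bounded in probability.

Deleting bridges preserves decomposability. Hence a given vertex meets at least $d$ bridges with probability at most $(n\lambda)^d/d!$, which is $o(1/n)$ for $d\ge\log n$. A 2-connected decomposable graph on $v$ vertices has at least $2v-3$ edges, so a block of excess $x$ has at most $x+2$ vertices. The number of non-bridge edges at a vertex is therefore at most twice the excess of $G$. This proves the degree bound.

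Let $c>1$. The exponential generating function of unrooted trees equals $1/2$ at $1/e$. With (A.10), this shows that the graphs with $q$ components have weight at most
$$O(\sqrt n)\,(n\lambda)^n(2\lambda)^{-q}/q! .$$

For a lower bound on $Z_n$, place a forest on $j=\lfloor(1-\varepsilon)/\lambda\rfloor$ vertices and a tree on the others. A subcritical binomial random graph is a forest with probability bounded away from zero [9]. Therefore
$$Z_n\ge n^{-O(1)}\binom nj\big((n-j)\lambda\big)^{n-j}b^{\binom j2}\ge(n\lambda)^ne^{(1-\varepsilon)^2/(2\lambda)-o(n)}.$$
Since $\varepsilon$ is arbitrary, the Poisson lower-tail bound gives $q\ge(1-o(1))/(2\lambda)$ whp. The number of edges is $n-q$ plus the excess. ∎

### A.3 Particle estimates

Let $x_m^a$, $1\le a\le N$, be the particles at time $m$, and let $\bar w_m^a$ be their normalised importance weights. We use the standard unbiasedness identity [8]. For any function $f$ of an ancestral line,
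$$\mathbb E\Big[\widehat Z_m\sum_a\bar w^a_mf(\text{line of }a)\Big]=\sum_{x_1,\dots,x_m}f(x_1,\dots,x_m)\,\gamma_m(x_m)\prod_{j<m}\mathbf R_j(x_{j+1},x_j).\tag{A.11}$$

**Lemma 4.** *For standard targets, $i<m$, $A\subseteq\mathsf G_i$ and $M\ge1$,*
$$\mathbb P\big(\widehat Z_i\ge Z_i/M,\ \widehat Z_m\ge Z_m/M\big)\le M\big(N\pi_i(A)+\pi_m(G[i]\notin A)\big).$$
*In particular, if $m\le n$ and $\pi_m(G[i]\in A)\ge3/4$, then $N^*\ge1/(7\pi_i(A))$.*

*Proof.* Let $V$ be the event that some particle at time $i$ with graph in $A$ is selected as an ancestor. By (A.11),
$$\mathbb P(V,\ \widehat Z_i\ge Z_i/M)\le\frac{MN}{Z_i}\,\mathbb E\Big[\widehat Z_i\sum_a\bar w_i^a\,\mathbf 1\{g(x_i^a)\in A\}\Big]=MN\pi_i(A).$$
Off $V$, every ancestral line at time $m$ avoids $A$ at time $i$. Thus (A.11) gives $\mathbb E[\widehat Z_m;V^c]\le Z_m\pi_m(G[i]\notin A)$. Markov's inequality proves the first claim. For the second, take $M=2$ and note that accuracy makes the left side at least $0.8$. ∎

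**Lemma 5.** *Let $\mathsf X_i=\mathsf G_i$, and let $\eta_i$ be the normalised versions of arbitrary positive targets $\gamma_i$. Suppose that $E_1,E_2\subseteq\mathsf G_m$ satisfy $\eta_m(E_1\cup E_2)\ge1-10^{-4}$, and that*
$$\eta_m(G\in E_s,\ G[i]=H)\le\rho\,\eta_{i-1}(H[i-1])\,\mathbf K_{i-1}(H[i-1],H)$$
*for $s=1,2$, all $2\le i\le m$ and all $H\in\mathsf G_i$. If $N\ge10^9m^3\rho$, then $\widehat Z_m$ is accurate.*

*Proof.* For $2\le i\le j\le m$, put
$$\Lambda_{ij}(H)=\frac{\eta_j(G[i]=H)}{\eta_{i-1}(H[i-1])\,\mathbf K_{i-1}(H[i-1],H)} .$$
Let $M=10^4m^2$. If $\Lambda_{ij}(H)>M\rho$, then $\eta_m(G\in E_s,\,G[i]=H)\le\eta_j(G[i]=H)/M$. Sum over such $H$ and over $i,j,s$. It follows that the set $E$ of graphs with $\Lambda_{ij}(G[i])\le M\rho$ for all $i,j$ has probability $1-\delta$, where $\delta\le2\cdot10^{-4}$.

Let $Y_j=\widehat Z_j/\gamma_j(\mathsf G_j)$ and $Y'=Y_m\sum_a\bar w^a_m\mathbf 1\{x_m^a\in E\}$. Then $Y'\le Y_m$ and $\mathbb EY'=1-\delta$.

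Write $\mathbb E^G$ for conditional SMC, in which one particle follows $G[1],\dots,G[m]$ and the other $N-1$ evolve as usual. Tilting the particle system by $Y_m$, and selecting a final particle by its weight, is equivalent to drawing $G\sim\eta_m$ and running conditional SMC [1]. Hence
$$\mathbb E[Y'Y_m]=\sum_{G\in E}\eta_m(G)\,\mathbb E^GY_m .$$

To bound the right side, let $\Gamma_j(f)=\widehat Z_j\sum_a\bar w_j^af(x_j^a)$. For $H\in\mathsf G_{j-1}$, let
$$Qf(H)=\sum_{H':\,H'[j-1]=H}f(H')\,\gamma_j(H')/\gamma_{j-1}(H).$$
If $w_j$ is the importance weight of the forced particle, then
$$\mathbb E^G\Gamma_j(f)=\frac1N\,w_jf(G[j])\,\mathbb E^G\widehat Z_{j-1}+\Big(1-\frac1N\Big)\mathbb E^G\Gamma_{j-1}(Qf).$$
Iterate from $f=1$ and normalise to get
$$\mathbb E^GY_j\le1+\frac1N\sum_{i=2}^j\Lambda_{ij}(G[i])\,\mathbb E^GY_{i-1}.$$
For $G\in E$, induction gives $\mathbb E^GY_m\le(1+M\rho/N)^m\le1+10^{-4}$. Consequently
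$$\mathbb E(1-Y')^2\le1-2(1-\delta)+(1+10^{-4})(1-\delta)\le3\cdot10^{-4}.$$
Since $\mathbb EY_m=1$ and $Y_m\ge Y'$, we have $\mathbb E|Y_m-1|=2\mathbb E(1-Y_m)_+<0.04$. Therefore $\mathbb P(|Y_m-1|>1/2)<0.1$. ∎

For the hull expander with standard targets, (3.1) and $Z_{i-1}\le Z_i$ give
$$\pi_i(H)\le b^m\,\pi_{i-1}(H[i-1])\,\mathbf K_{i-1}(H[i-1],H).$$
So $10^9m^3b^mR$ particles suffice at order $m$, provided that two sets whose union has probability at least $1-10^{-4}$ satisfy
$$\pi_m(G\in E_s,\ G[i]=H)\le R\,\pi_i(H)\qquad\text{for all }s,i,H.\tag{A.12}$$

### A.4 The main theorem

The prior is invariant under relabelling, so the following standard sampling facts apply to it.

**Lemma 6.** *(i) If a graph on $[m]$ with $O(m)$ edges and maximum degree $o(m)$ is relabelled uniformly, then $\max_i|e(G[i])-(i/m)^2e(G)|=o(m)$ whp.*

*(ii) Let $C$ be a uniform $k$-subset of $[m]$, and put $a_i=|C\cap[i]|$. Then $\mathbb P(\max_i|a_i-ik/m|>t)=O(k/t^2)$. If $k\to\infty$ and $k\le0.6m$, then $a_{\lfloor m/2\rfloor}$ is asymptotically normal with variance of order $k$.*

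*Proof.* In (i), there are $o(m^2)$ pairs of edges sharing a vertex, and the indicators of disjoint edges have covariance $O(1/m)$. Apply Chebyshev's inequality on a finite grid of values of $i/m$, and use monotonicity in $i$.

In (ii), $(a_i-ik/m)/(m-i)$ is a martingale. Apply Doob's inequality for $i\le m/2$, and reverse the order for the other half. The last claim is the hypergeometric central limit theorem. ∎

*Proof of Theorem 2(i) and (ii).* Let $P_m$ be the probability that $\mathbb G(m,p)$ is decomposable. Then (A.12) always holds with $E_1=E_2=\mathsf G_m$ and
$$R=1/P_m\le b^{m^2}.\tag{A.13}$$
This proves the upper bound in (ii). If $c<1$, then $P_m\ge P_n$ is bounded away from zero [9], which proves (i).

Let $c>1$ and $i=\lfloor n/(2c)\rfloor$. We have $1-\frac1{2c}<\frac c2$. By Proposition 2 and Lemma 6(i), there is $\delta>0$ such that, whp under $\pi_n$, the graph $G[i]$ belongs to
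$$A=\Big\{H: e(H)\le(1-\delta)\,p\tbinom i2\Big\}.$$
Since $ip\to1/2$, the probability $P_i$ is bounded away from zero. Chernoff's inequality gives $\pi_i(A)=e^{-\Omega(n)}$, and Lemma 4 applies. ∎

In the proof of (iii) we pass freely to subsequences along which $p$ and the other parameters have limits, possibly infinite.

*Proof of the lower bound in Theorem 2(iii).* First suppose that $p\to0$. Fix a small $\varepsilon>0$, and put
$$m=\lfloor\min\{n,(2-\varepsilon)\ell^2/p^2\}\rfloor,\qquad i=\lfloor m/2\rfloor,\qquad A=\{H\in\mathsf G_i:e(H)\le(\tfrac14+\varepsilon)m\}.$$
By Theorem 1(i) and Lemma 6(i), $\pi_m(G[i]\in A)\to1$. By (A.2) and (A.3),
$$\pi_i(A)\le(m\lambda)^{-(1/4-\varepsilon)m}e^{O(m)}.$$
Since $\varepsilon$ is arbitrary, Lemma 4 gives $\log N^*\ge(1-o(1))\Phi$.

If $p$ is bounded away from zero, then $\Phi=O(1)$. It therefore remains to prove $\log N^*\ge c_0np$ when $np>\Phi$. In that case $\tau_n\to\infty$. Put $i=\lfloor n/2\rfloor$ and
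$$A=\{H\in\mathsf G_i:|\omega(H)-\theta i|>\delta\sqrt{\theta n}\}.$$
By (4.1), $\pi_i(A)\le e^{-\delta^2\beta n/5}$ for large $n$.

Under $\pi_n$, Theorem 1(ii) gives whp a unique maximum clique $C$, of size $(1+o(1))\theta n$, with independent complement. Given this event and its size, $C$ is a uniform subset. Moreover, $\omega(G[i])$ differs from $|C\cap[i]|$ by at most one. By Lemma 6(ii),
$$\pi_n(G[i]\notin A)\le O(\delta)+o(1).$$
Choose a small absolute constant $\delta$ and apply Lemma 4. ∎

*Proof of Corollary 2.* Use the last set $A$ in Lemma 4, with $M$ fixed. The probability that both ratios are at least $1/M$ is at most $O(M\delta)+o(1)$. Let $\delta\to0$. ∎

*Proof of the upper bound in Theorem 2(iii).* We have $b^m\le e^{2np}$, and both $\log n$ and $1/p$ are $o(\Phi+np)$. It thus suffices to establish (A.12) with
$$\log R\le(1+o(1))\Phi+O(np)$$
along every sequence $m=m_n\le n$, with an absolute implied constant. If $mp$ is bounded, (A.13) gives $\log R=O(1/p)$, which is enough. Assume therefore that $mp\to\infty$ and $\tau_m\to\tau$, and fix $\varepsilon>0$.

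*Tree-like graphs.* If $\tau>2$, let $E_1=\emptyset$. Otherwise, let $E_1$ consist of the graphs with
$$e(G)\le(1+\varepsilon)m\quad\text{and}\quad e(G[i])\ge i^2/m-\varepsilon m\ \text{ for all }i.$$
Suppose that $H=G[i]$ for some $G\in E_1$. Bounding the remaining edges by (A.3), and then using (A.2) and (A.9), gives
$$\frac{\pi_m(G\in E_1,\,G[i]=H)}{\pi_i(H)}\le\frac{Z_i}{Z_m}(m\lambda)^{(1+\varepsilon)m-e(H)}e^m\le(m\lambda)^{i-i^2/m+3\varepsilon m}.$$
Here $i-i^2/m\le m/4$ and $m\le(1+o(1))n_*$. The logarithm of the ratio is therefore at most $(1+12\varepsilon+o(1))\Phi$.

*Graphs with a large clique.* If $\tau<2$, let $E_2=\emptyset$. Otherwise, let $E_2$ consist of the graphs with a maximum clique $C$ such that

- $|C|\le2\theta m$;
- at most $t$ vertices outside $C$ are not roots;
- $\big||C\cap[i]|-\theta i\big|\le w$ for all $i$.

We take $(t,w)=(\varepsilon m,\varepsilon\theta m)$ if $\tau<\infty$, and $(t,w)=(0,C_1\sqrt{\theta m})$ if $\tau=\infty$. For a large absolute constant $C_1$, Theorem 1 and Lemma 6 give $\pi_m(E_1\cup E_2)\ge1-10^{-4}$ for large $m$.

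Fix $H\in\mathsf G_i$ and $C$, and put $k=|C|$ and $a=|C\cap[i]|$. We bound the total weight of the edges not contained in $[i]$. The parent function has at most $(m^2+1)^t$ choices. A root in $[i]$ contributes at most $b^{k-a}$, because $H$ prescribes its neighbours in $C\cap[i]$. Every other vertex outside $C$ contributes at most $b^k$. Indeed, it has at most $k$ optional earlier neighbours, and each is either prescribed by $H$ or contributes a factor $b$. Including the edges of $C$, the total is at most
$$\frac{\sigma_m(k)}{\sigma_i(a)}\big((m^2+1)b^k\big)^t .$$
Sum over $C$ by (A.4), and apply (A.1) and (A.2). This gives
$$\log\frac{\pi_m(G\in E_2,\,G[i]=H)}{\pi_i(H)}\le\Big(\log Z_i-\frac{\zeta\theta^2i^2}2\Big)+\frac{\zeta w^2}2+t\log\big((m^2+1)b^{2\theta m}\big)+O(mp).$$
The two middle terms are $O(mp)$ if $\tau=\infty$. If $\tau<\infty$, they are $O(\varepsilon B)$, with a constant depending on $\tau$.

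Since $\tau\ge2$, we have $\Phi\sim B/2$ whenever $p\to0$. It remains to bound the first term along an arbitrary sequence $i\le m$.

- If $ip$ is bounded, the term is at most $\beta i^2=O(1/p)$.
- If $ip\to\infty$ and $\tau_i\to\infty$, it is $O(ip)$ by Theorem 1(ii).
- If $ip\to\infty$ and $\tau_i\to u<\infty$, then $p\to0$. By Theorem 1(i), the term equals
$$\big(\max\{u,u^2/2\}-u^2/2+o(1)\big)B\le(\tfrac12+o(1))B=(1+o(1))\Phi .$$

Letting $\varepsilon\to0$ completes the proof. ∎

### A.5 Look-ahead targets

*Proof of Theorem 3.* Regard the $j$th component of $H$ as a hyperedge, marked by a variable $y_j$. It may join any $d\ge0$ of the $r$ new vertices, with weight $(\lambda s_j)^d$. An edge between new vertices is a hyperedge of size two and weight $\lambda$. The sets $X$ then correspond to hyperforests that use each mark once. Put
$$\psi(u)=\lambda u^2/2+\sum_jy_je^{\lambda s_ju}.$$
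Hypertrees rooted at a new vertex have generating function $u=u(x)$, where $u=xe^{\psi'(u)}$. In a hypertree, the numbers of vertices and hyperedges add up to one more than the number of incidences. Unrooted hypertrees therefore have generating function $u+\psi(u)-u\psi'(u)$. By Lagrange inversion,
$$h_i(H)=r!\,[y_1\cdots y_q\,u^r]\ \big(1-u\psi''(u)\big)\exp\big(u+\psi(u)+(r-u)\psi'(u)\big).$$
Extracting the coefficient of $y_1\cdots y_q$ gives (5.1).

Now let $np\to c$, and let $E$ be the set of graphs with excess at most $x$ and maximum degree at most $3\log n$. By Proposition 2, there is a constant $x$ such that $\pi_n(E)\ge1-10^{-4}$ for large $n$.

Let $G\in E$ and $G[i]=H$. Choose a minimal set $X$ of further edges of $G$ such that $H\cup X$, as a graph on $[n]$, has the same components as $G$. Then $X$ is counted by $h_i(H)$. At most $x$ edges of $G$ remain. Each closes a cycle within a block of $G$, so its ends are at distance at most $x+1$ in $H\cup X$. Hence
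$$\pi_n(G\in E,\ G[i]=H)\le M\lambda^{e(H)}h_i(H)/Z_n,\qquad M=\big(1+\lambda n(3\log n)^{x+2}\big)^x .$$

Adding bridges preserves decomposability, so $\gamma_{i-1}(\mathsf G_{i-1})\le Z_n$. Every set counted by $h_i(H)$ is also counted by $h_{i-1}(H[i-1])$. Together with (3.1), these facts give
$$\eta_{i-1}(H[i-1])\,\mathbf K_{i-1}(H[i-1],H)\ge b^{-n}\lambda^{e(H)}h_i(H)/Z_n .$$
Lemma 5 applies with $m=n$, $E_1=E_2=E$ and $\rho=Mb^n=(\log n)^{O(1)}$. Thus $n^4$ particles suffice for large $n$. ∎
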